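# Near-limit sparse decomposition on every real URP dictionary: one Gaussian sample at small redundancy, boundedly many at bounded redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $As=x$, assuming of the real $n\times m$ dictionary $A$ only that any $n$ of its columns are independent (the Unique Representation Property, URP). The support of $s$ is an arbitrary set of $k$ indices, and the nonzero amplitudes are independent standard Gaussians. Fix $\eta>0$ and let $k\le(1-\eta)n$. We give randomized algorithms that recover $s$ exactly, with probability at least $1-\eta$, in two situations. If $m\le(1+c\eta^6)n$, for an absolute constant $c>0$, a single real vector $x$ is enough. If $m\le rn$, it is enough to observe a number of vectors, with a common support and independent amplitudes, that depends only on $r$ and $\eta$. These conditions involve neither logarithms of the dimensions nor the conditioning of $A$. The running time is polynomial in exact real arithmetic. The algorithms are graduated schemes in the spirit of the smoothed $\ell^0$ method, with one width for each source and randomized decisions.

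**Index Terms.** Sparse decomposition, smoothed $\ell^0$ norm, full spark, real field codes, multiple measurement vectors.

## I. Introduction

Sparse component analysis, atomic decomposition, compressed sensing and the decoding of real field codes all lead to an underdetermined system $As=x$ whose solution has few nonzero entries. Let $A$ be $n\times m$ with $m>n$, put $d=m-n$, and let $k$ be the number of active sources. The URP [3] makes every solution with $k\le n/2$ the unique sparsest one. For random amplitudes, uniqueness holds almost surely for all $k<n$. It stops there, because any $n$ columns can represent $x$.

Finding the sparsest solution is NP-hard in general [4]. Mohimani, Babaie-Zadeh and Jutten [1] proposed the SL0 algorithm, which maximizes $\sum_i\exp(-s_i^2/2\sigma^2)$ over the solutions while $\sigma$ decreases. Under the URP alone, and for $k\le n/2$, they proved that the global maximizers tend to the sparsest solution. With Gaussian amplitudes they observed recovery for $k$ close to $n/2$. They left open whether some way of decreasing $\sigma$ avoids the local maxima. The convergence proof given later in [2] requires a restricted isometry condition. Behind their question lies a more basic one: *is the URP, together with Gaussian amplitudes, enough for efficient recovery near the uniqueness limit?*

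The usual guarantees require much more of $A$, such as restricted isometry [5] or incoherence [6]. Little is known without such assumptions. Guessing $d$ inactive sources [7] takes polynomial time only for $k=O((m/d)\log m)$. Chandrasekaran, Meka and Stavropoulos [8] treat arbitrary matrices with a random support. They obtain small prediction error, rather than exact recovery, from a number of equations of order at least $k^4$.

When $d$ is small, the problem is a $d$-dimensional regression with outliers. Arbitrary designs are handled in [9], for randomly located outliers that form a minority, and with $m$ growing as a higher power of $d$. A majority of outliers can be tolerated for well-spread or Gaussian designs [10], [11]. Over large finite alphabets, all MDS codes are uniquely decodable from random-valued errors nearly up to the distance [12], but that result is combinatorial.

With several vectors sharing a support, MUSIC reaches $k=n-1$ under the URP, but it needs at least $k$ vectors [13], [14]. The guarantees known for far fewer vectors again assume incoherence or a form of restricted isometry [14], [15].

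This paper proves the following for every real URP dictionary, every support, and independent Gaussian amplitudes of unit variance.

1. If $d\le c_0m$, one vector is recovered with failure probability $O(\mathbb E\|s\|^2/m)$. The amplitudes may have arbitrary means (Theorem 1).
2. For centered amplitudes, one vector is recovered with failure probability $O(d^{1/3}m^{2/3}/(m-k))$ (Theorem 2). Thus every real MDS code of sufficiently small *constant* rate corrects 99% Gaussian errors, at arbitrary positions, with probability 0.99.
3. For centered amplitudes, $m\le rn$ and $k\le(1-\eta)n$, a number of vectors depending only on $r$ and $\eta$ gives recovery with probability $1-\eta$ (Theorem 3).

We know of no published polynomial-time method that, under the URP alone and with $d$ proportional to $m$, recovers a linear number of sources from a bounded number of vectors.

Section II explains the principles, and Section III states the algorithm. Section IV analyzes it for one vector. Section V treats several vectors.

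## II. Basic Principles of the Approach

### A. The Main Idea

With a common width $\sigma$, the URP does not prevent trapping. Take $A=[-\mathbf 1/n,\ \mathrm{Id}_n]$ with $n\ge2$, and the source $(1,0,\dots,0)^T$. The solutions are $(w,\frac{w-1}n,\dots,\frac{w-1}n)^T$, and SL0 starts from $w_0=1/(n+1)$. A step of size $0<\mu\le1$ sends $w$ to
$$w'=w-\mu\,\frac{nwE_1-(1-w)E_2}{n+1},\qquad E_1=e^{-w^2/2\sigma^2},\quad E_2=e^{-(1-w)^2/2n^2\sigma^2}.$$
For $0\le w\le w_0$ we have $E_1\ge E_2$, so $0\le w'\le w+\mu E_2(w_0-w)\le w_0$. For these step sizes, no sequence of widths brings $w$ near its true value 1.

We therefore give each source its own width $\sigma_i$. Let $I$ be the set of sources not yet declared inactive, with $|I|\ge n$, and let $D=\mathrm{diag}(\sigma_i)_{i\in I}$. Define
$$u=DA_I^T(A_ID^2A_I^T)^{-1}x,\qquad H=DA_I^T(A_ID^2A_I^T)^{-1}A_ID,\qquad P=\mathrm{Id}-H. \tag{1}$$
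Then $Du$ is the solution supported in $I$ that minimizes $\sum_i s_i^2/\sigma_i^2$. The matrices $H$ and $P$ are orthogonal projectors of ranks $n$ and $|I|-n$. If $s$ is supported in $I$ and $y=D^{-1}s_I$, then
$$u=Hy=y-Py. \tag{2}$$

To *test* source $i$ is to ask whether $|u_i|$ is below about $1/K$, where $K$ is a large constant. If the source passes, its width is divided by $K$. If it fails, its width is frozen. Progress is possible as long as the energy $\|y\|^2$ stays small compared with $m$.

An active source can pass by accident. This has probability of order $1/K$, and it multiplies the energy of that source by $K^2$. Anti-concentration of a real amplitude is therefore too weak, by itself, to keep the energy bounded. Two rules overcome this difficulty.

First, the decisions are randomized, so that they reveal little about the fine digits of an amplitude. An accidental pass is then, on average, no more likely than a near miss. This use of randomization is familiar from adaptive data analysis [16].

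Second, a near miss of a large source is a *failure* with $(Py)_i\approx y_i$. We order the tests so that, for every possible source vector, the values $(Py)_i$ at the failed tests carry only a tiny share of the energy. The barrier potential of Batson, Spielman and Srivastava [17] makes this possible. It bounds the near misses, and through them the accidental passes.

### B. Initialization

When few sources are active, we start from $\sigma_i=1$. When almost all are active, we first extract a sparser subproblem as follows.

Draw a uniformly random set $B$ of $\lfloor m/2\rfloor$ indices. Compute the solution $\hat s$ of $A\hat s=x$ that minimizes $\sum_{i\notin B}\hat s_i^2$. Put $\tau=(d/m)^{1/3}$, and retain each $i\in B$ independently with probability $\exp(-\hat s_i^2/2\tau^2)$. Let $O$ be the retained set.

Let the rows of $Q$ form a basis of the orthogonal complement of the columns outside $O$, and put $\tau_1=\tau/\sqrt{1+\tau^2}$. The subproblem is
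$$(QA_O)\,(s_O/\tau_1)=Qx/\tau_1. \tag{3}$$

## III. The Final Algorithm

For $t\ge0$, let $\zeta(t)$ be $2-2t$ clipped to $[0,1]$, and put
$$\varphi=\frac{\zeta^4}{\zeta^4+(1-\zeta)^4}.$$
This function is $C^1$, equals 1 on $[0,\frac12]$, and vanishes on $[1,\infty)$. Differentiation gives
$$|\varphi'|^4\le C\min(\varphi,1-\varphi)^3. \tag{4}$$
Throughout, $C$ denotes an absolute constant that may change between lines.

Let $N$ be positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. For an integer $p\ge1$ and $b>\lambda_1$, set
$$\Phi_b(N)=\sum_{j=1}^p\frac1{b-\lambda_j}.$$
Given $p$, a number $q>0$ and the set $F$ of frozen sources, call a vector $v$ *admissible* if
$$\lambda_1(N+vv^T)<b',\qquad \Phi_{b'}(N+vv^T)\le q/2,\qquad\text{where } b'=2(p+|F|+1)/q.$$
The absolute constant $K\ge4$ will be fixed in Lemma 4. Put $c_0=1/(64K^2)$.

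> **Initialization:** $I=\{1,\dots,m\}$, $F=\emptyset$, all $\sigma_i=1$, $N=0$, $p=\lfloor c_0m\rfloor$, $q=m/2$.
>
> **While** $|I|>n$ and $|F|<p$:
>
> 1. The candidates are the $i\in I\setminus F$ with $P_{ii}\le K^{-2}$. Take the first candidate for which $v_i=Pe_i$ is admissible.
> 2. Let $z=Ku_i$. The test passes with probability $\varphi(|z|)$.
> 3. If it passes, divide $\sigma_i$, row $i$ of $N$ and column $i$ of $N$ by $K$. If now $\sigma_i\le m^{-2}$, delete the index $i$ from $I$ and from $N$.
> 4. If it fails, add $i$ to $F$ and add $v_iv_i^T$ to $N$.
>
> **Answer:** if $|I|=n$, return $A_I^{-1}x$, extended by zeros. Otherwise abort.

*Fig. 1. The algorithm for one vector.*

**Remark 1.** The choice of the next test depends on $x$ only through the outcomes of the earlier tests.

**Remark 2.** Each source is tested $O(\log m)$ times. Each test costs $O(m^3)$ operations, since the proof of Lemma 2 expresses admissibility through one matrix inverse. The total is $O(m^4\log m)$ for every $A$. All running times count exact real operations, including elementary functions and biased coin tosses.

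## IV. Theoretical Analysis of the Algorithm

### A. Convergence Analysis

Let $\Omega$ denote the support. Four lemmas prepare the first theorem.

**Lemma 1.** *Dividing $\sigma_i$ by $K$ increases $\|u\|^2$ by at least $u_i^2/2$, and by at least $K^2u_i^2/3$ if $P_{ii}\le K^{-2}$. Deleting an index does not decrease $\|u\|^2$.*

*Proof.* We have $\|u\|^2=x^T(A_ID^2A_I^T)^{-1}x$, which gives the last claim. Put $\kappa=1-K^{-2}\ge15/16$. By the Sherman–Morrison formula, the increase is $\kappa u_i^2/(1-\kappa H_{ii})$. The denominator equals $K^{-2}+\kappa P_{ii}$. It is always at most 1, and it is at most $2K^{-2}$ if $P_{ii}\le K^{-2}$. ∎

The next lemma is the upper barrier argument of [17], applied to the $p$ largest eigenvalues.

**Lemma 2.** *Suppose that $\operatorname{rank}N<p$, $\lambda_1(N)<b$ and $\Phi_b(N)\le q/2$. Let $(v_i)$ be at least $q$ vectors such that $V=\sum_iv_iv_i^T\preceq\mathrm{Id}$ and $\operatorname{rank}V\le p$. Put $b'=b+2/q$. Then, for some $i$,*
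$$\lambda_1(N+v_iv_i^T)<b',\qquad\Phi_{b'}(N+v_iv_i^T)\le q/2.$$

*Proof.* By adding zero coordinates, we may assume that the dimension is at least $p$. Let $R=(b'\mathrm{Id}-N)^{-1}$ and
$$\Delta=\Phi_b(N)-\Phi_{b'}(N)>\frac2q\sum_{j\le p}(b'-\lambda_j)^{-2}.$$
The matrix $V$ is dominated by a projector of rank $p$. Hence $\operatorname{tr}(VR^2)<q\Delta/2$ and $\operatorname{tr}(VR)\le\Phi_{b'}(N)<q/2$. By averaging, some $v=v_i$ satisfies
$$v^TR^2v/\Delta+v^TRv<1.$$
In particular $v^TRv<1$, so $N+vv^T\prec b'\mathrm{Id}$. Adding $vv^T$ to $N$ increases $\operatorname{tr}(b'\mathrm{Id}-N)^{-1}$ by $v^TR^2v/(1-v^TRv)<\Delta$. For matrices of rank at most $p$, this trace differs from $\Phi_{b'}$ by a constant. Therefore $\Phi_{b'}(N+vv^T)\le\Phi_b(N)$. ∎

Fix a sequence of outcomes, and hence the matrices used in each test. For a test of source $i$, regard
$$z=K(Hy)_i,\qquad\psi=(Py)_i,\qquad\text{so that}\quad z=Ky_i-K\psi, \tag{5}$$
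as linear functions of the source vector. Here $y$ is formed with the widths in force at that test.

**Corollary 1.** *If $d\le c_0m$, an admissible candidate always exists in Fig. 1. At any time, for every vector $t$ supported in the current set $I$,*
$$\sum_{\text{passed tests}}z(t)^2\le3\|D^{-1}t\|^2,\qquad\sum_{\text{failed tests}}K^2\psi(t)^2\le\frac18\|D^{-1}t\|^2, \tag{6}$$
*where $D$ holds the current widths.*

*Proof.* Since $\operatorname{tr}P\le d\le p$, there are at least $m-d-p-dK^2\ge q$ candidates. Their vectors satisfy $\sum v_iv_i^T\preceq P$. Also $\operatorname{rank}N\le|F|<p$ before each test.

Put $b=2(p+|F|)/q$. The conditions $\lambda_1(N)<b$ and $\Phi_b(N)\le q/2$ hold initially. A failure preserves them by admissibility. A pass preserves them because shrinking or deleting a row and the matching column increases no eigenvalue. Thus Lemma 2 applies at every step.

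The first inequality in (6) follows by applying Lemma 1 to $At$, telescoping, and using $\|u\|\le\|y\|$. By construction, $\sum_{\text{failed}}\psi(t)^2$ is the quadratic form of $N$ at $D^{-1}t$. Since $\lambda_1(N)\le4p/q\le1/(8K^2)$, the second inequality follows. ∎

We now bound the information that the outcomes carry about one active source $j$. For use in Section V, we allow vector amplitudes.

Assume that $s_j\sim\mathcal N(\mu_j,\mathrm{Id}_L)$ is independent of the other sources. A bounded number of tests is performed, each chosen as a function of the earlier outcomes. Test $t$ passes with probability $\varphi(\|z_t\|)$, where
$$z_t=\beta_ts_j+(\text{a linear function of the other sources}),\qquad\beta_t\in\mathbb R.$$
Source $j$ is at *level* $a$ when it has passed $a$ tests, and it is not tested again after a failure.

Let $G_a$ be the event that the $a$-th test of $j$ takes place and has $\|z\|\le1$. Let $G_0$ be the sure event. Reaching level $a$ implies $G_a$. Let $\Xi_a$ be the gradient, in $s_j$, of the logarithm of the joint density of $s$ and the outcomes preceding the $a$-th test of $j$. Put $\Xi_a=0$ if that test does not take place.

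**Lemma 3.** *Suppose that, for every $a$, the tests of other sources made while $j$ is at level $a$ always satisfy $\sum\beta_t^2\le\Lambda K^{2a}$, and that the $a$-th test of $j$ has $\beta^2\le\Lambda K^{2a}$. Then, for every function $\omega=\omega(s)\ge0$,*
$$\mathbb E\,\omega\|\Xi_a\|^4\le C8^a\,\mathbb E\,\omega\|s_j-\mu_j\|^4+C\Lambda^2\sum_{\ell=0}^{a-1}8^{a-\ell}K^{4\ell}\,\mathbb E\,\omega1_{G_\ell}, \tag{7}$$
*where $C$ depends on neither $K$ nor $L$.*

*Proof.* Condition on $s$. Let $\xi_t$ be the gradient in $s_j$ of the log-probability of the $t$-th outcome. The probabilities of the two outcomes add up to 1, and by (4) an outcome of probability zero has zero gradient. Hence the $\xi_t$ are martingale differences. Again by (4),
$$\mathbb E\big[\|\xi_t\|^4\mid\text{past}\big]\le C\beta_t^4\,1\{\|z_t\|\le1\}. \tag{8}$$

Let $M_\ell$ be the sum of the $\xi_t$ over the tests of other sources at level $\ell$. Burkholder's inequality for Hilbert space martingales [18] states that $\mathbb E\|M_\ell\|^4\le81\,\mathbb E(\sum\|\xi_t\|^2)^2$. Omit the terms with $\beta_t=0$. Then Cauchy–Schwarz and (8) give
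$$\mathbb E\|M_\ell\|^4\le81\Lambda K^{2\ell}\,\mathbb E\sum\frac{\|\xi_t\|^4}{\beta_t^2}\le C\Lambda K^{2\ell}\,\mathbb E\sum\beta_t^2\le C\Lambda^2K^{4\ell}\,\mathbb P(G_\ell).$$
By (8), the increment $\xi^{(\ell)}$ from the $\ell$-th test of $j$ obeys the same bound.

Put $\xi^{(0)}=\mu_j-s_j$ and $X_\ell=\|\xi^{(\ell)}\|+\|M_\ell\|$. Hölder's inequality gives
$$\|\Xi_a\|^4\le\Big(\sum_{\ell<a}X_\ell\Big)^4\le\sum_{\ell<a}8^{a-\ell}X_\ell^4.$$
Multiplying by $\omega$ and averaging over $s$ proves (7). ∎

Return to Fig. 1, with $L=1$. For the analysis, stop the run just before an active index would be deleted. Then $\Omega\subseteq I$ throughout, and the stopping rule depends only on the outcomes. Let
$$\mathcal E=\sum_{j\in\Omega}s_j^2/\sigma_j^2$$
be the energy at the end of the stopped run. The next lemma is the central estimate.

**Lemma 4.** *There is an absolute constant $K$ with the following property. If $d\le c_0m$ and the $s_j\sim\mathcal N(\mu_j,1)$, $j\in\Omega$, are independent, then $\mathbb E\,\mathcal E\le C\,\mathbb E\|s\|^2$.*

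*Proof.* Fix $j\in\Omega$, and define
$$\omega_a=24^2+K^{2a}s_j^2,\qquad h_a=\mathbb E\,\omega_a1_{G_a}.$$
The $h_a$ are finite, and only finitely many are nonzero. The expected final energy of $j$ is at most $\sum_{a\ge0}h_a$.

*Step 1: comparison with near misses.* Fix the other amplitudes and a sequence of outcomes leading to the $a$-th test of $j$. Let $\pi(s_j)$ be the density of $s_j$ multiplied by the probability of that sequence, and let $g=\omega_a\pi$.

In this test, $z$ is an affine function of $s_j$ with slope $K^aH_{jj}\ge K^a/2$. Consider the intervals $J_1=\{|z|\le1\}$ and $J_6=\{|z|\le6\}$. Then $|J_1|=|J_6|/6\le4K^{-a}$. The maximum of $g$ on $J_6$ is at most its mean plus its total variation there, so
$$\int_{J_1}g\le\frac16\int_{J_6}g+4K^{-a}\int_{J_6}|g'|.$$
We have $|\omega_a'|\le K^a\omega_a/24$ and $|\pi'|=\pi|\Xi_a|$. Using $t\le\frac16+6^3t^4$ with $t=4K^{-a}|\Xi_a|$, we obtain
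$$4K^{-a}|g'|\le g\,\big(\tfrac13+CK^{-4a}\Xi_a^4\big).$$
Substituting and rearranging gives
$$\int_{J_1}g\le\int_{J_6\setminus J_1}g+CK^{-4a}\int g\,\Xi_a^4.$$

On $J_6\setminus J_1$ the test certainly fails. There, (5) gives $K^as_j=z+K\psi$, so $\omega_a\le648+2K^2\psi^2$. Summing over the sequences and averaging over the other amplitudes, we get
$$h_a\le\mathbb E\big[(648+2K^2\psi^2)\,1\{j\text{ fails its }a\text{-th test}\}\big]+CK^{-4a}\,\mathbb E\,\omega_a\Xi_a^4. \tag{9}$$

*Step 2: the information term.* Apply (6) to $t=e_j$. For a test of a source other than $j$, we have $z(e_j)=-K\psi(e_j)$. Thus Lemma 3 holds with $\Lambda=4$. Moreover, $\omega_a\le K^{2(a-\ell)}\omega_\ell$ and $\mathbb E\,\omega_0(s_j-\mu_j)^4\le15h_0$. The last term of (9) is therefore at most
$$C\sum_{\ell<a}(8/K^2)^{a-\ell}h_\ell,$$
with $C$ independent of $K$. Fix $K\ge4$ so large that $C\sum_{t\ge1}(8/K^2)^t\le\frac12$. Source $j$ fails at most once, so summing (9) over $a\ge1$ gives
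$$\sum_{a\ge0}h_a\le2h_0+1296+4\,\mathbb E\big[K^2\psi_j^2\,1\{j\text{ fails}\}\big],$$
where $\psi_j$ is the value of $\psi$ at that failure.

*Step 3: the barrier.* Sum over $j\in\Omega$ and use the second inequality of (6) with $t=s$. This gives
$$\mathbb E\,\mathcal E\le C\sum_{j\in\Omega}(1+\mu_j^2)+\tfrac12\,\mathbb E\,\mathcal E.$$
Since $\mathbb E\,\mathcal E$ is finite, the lemma follows. ∎

**Theorem 1.** *Let $A\in\mathbb R^{n\times m}$ have the URP, with $m-n\le c_0m$. Let $\Omega$ be any support, and let the $s_j\sim\mathcal N(\mu_j,1)$, $j\in\Omega$, be independent, with arbitrary unknown means. Then the algorithm of Fig. 1 returns $s$ with probability at least*
$$1-C\,\mathbb E\|s\|^2/m.$$

*Proof.* The answer is correct unless $|F|$ reaches $p$ or an active index is about to be deleted.

A failure of an inactive source has $K|\psi|=|z|>\frac12$. By (6), $|F|\le k+\mathcal E/2$. Since $p\ge c_0m/2$, Markov's inequality and Lemma 4 bound the probability of the first event by $C\,\mathbb E\|s\|^2/m$.

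In the second event, some active source has $\sigma_j\le m^{-2}$. Then either $|s_j|\le1/m$ or $\mathcal E\ge m^2$. This has probability at most $k/m+\mathbb E\,\mathcal E/m^2$. Finally, $k\le\mathbb E\|s\|^2$. ∎

**Remark 1.** Theorem 1 is a smoothed-analysis result. An adversary may choose the dictionary, the support and bounded amplitudes. After a Gaussian perturbation of these amplitudes, a sufficiently small constant fraction of active sources is recovered with probability 0.99.

### B. Almost $n$ active sources

**Theorem 2.** *Let $A\in\mathbb R^{n\times m}$ have the URP. Let $s$ have independent $\mathcal N(0,1)$ entries on an arbitrary support of size $k<m$. Perform the initialization of Section II-B and apply Fig. 1 to (3). Then solve $As=x$ with the $d$ deleted entries set to zero. This recovers $s$ with probability at least*
$$1-C\,\frac{d^{1/3}m^{2/3}}{m-k}.$$
*In particular, if $k\le(1-\eta)n$ and $m\le(1+c\eta^6)n$, the probability is at least $1-\eta$.*

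*Proof.* Put $Z=m-k$. We may assume that $Z\ge Cd^{1/3}m^{2/3}\ge Cd$ for a large $C$, since otherwise there is nothing to prove.

Let $g_i^T$ be the rows of an $m\times d$ matrix whose columns span $\mathrm{null}(A)$. By the URP, any $d$ of these rows are independent. We have $\hat s=s-v$, where $v$ is the null vector that best fits $s$ outside $B$. Given $B$, the vector $v$ is independent of $s_B$. The covariance of $s$ is at most the identity, so for $i\in B$,
$$\mathbb E[v_i^2\mid B]\le\nu_i:=g_i^T\Big(\sum_{l\notin B}g_lg_l^T\Big)^{-1}g_i.$$

The number $\nu_i/(1+\nu_i)$ is the leverage of row $i$ among the rows of $B^c\cup\{i\}$, and the leverages of these rows add up to $d$. We use exchangeability, as in [19]. If $i$ is uniform in $B$, then, given the set $B^c\cup\{i\}$, the index $i$ is uniform in that set. Hence
$$\mathbb E\sum_{i\in B}\min(1,v_i^2)\le2\,\mathbb E\sum_{i\in B}\frac{\nu_i}{1+\nu_i}=\frac{2d\,|B|}{|B^c|+1}\le2d. \tag{10}$$

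The number of inactive sources in $B$ has mean at least $Z/3$ and variance at most $Z$. An inactive $i\in B$ is discarded with probability at most $\min(1,v_i^2)/\tau^2$. By (10) and the inequalities of Chebyshev and Markov,
$$\mathbb P(|O|<Z/8)\le C\,\frac{1+d/\tau^2}{Z}. \tag{11}$$

Given $B$, $v$ and $O$, the retained active amplitudes are independent, with densities proportional to $\exp(-t^2/2-(t-v_i)^2/2\tau^2)$. Put $\chi_i=v_i^2/(1+\tau^2)$. Then $s_i/\tau_1$ is Gaussian with variance 1 and squared mean $\chi_i/\tau^2$. Given $B$ and $v$, such a source is retained with probability $\tau_1e^{-\chi_i/2}$. Since $\chi_ie^{-\chi_i/2}\le\min(1,v_i^2)$, inequality (10) gives
$$\mathbb E\|s_O/\tau_1\|^2\le\tau m+2d/\tau. \tag{12}$$

Suppose that $|O|\ge Z/8$, so that $d\le c_0|O|$. The matrix $QA_O$ has size $(|O|-d)\times|O|$. It has the URP, because any $|O|-d$ columns of $A_O$, together with the columns outside $O$, form a basis of $\mathbb R^n$. Theorem 1 therefore applies conditionally. Its proof shows that, on its success event, all $d$ deleted indices are inactive.

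By (11) and (12), the total failure probability is at most $C(\tau m+d/\tau^2)/Z$. This is the stated bound, by the choice of $\tau$. The last claim follows from $Z\ge\eta m$. ∎

### C. The noisy case

Let $M$ be the largest spectral norm of the inverse of an $n\times n$ submatrix of $A$. A constant of this kind also governs the error bounds of [1].

**Corollary 2.** *In Theorem 1, let $x=As+e$, where $\|e\|\le\epsilon$ and $e$ is chosen before the coins are tossed. Then the output is within $M\epsilon$ of $s$ with probability at least*
$$1-C\,\mathbb E\|s\|^2/m-CM\epsilon\,m^3\log m.$$

*Proof.* At every test, $e=At$ for some $t$ supported in $I$ with $\|t\|\le M\epsilon$. All widths exceed $m^{-2}$, so the noise changes $z$ by at most $Km^2M\epsilon$. The function $\varphi$ is Lipschitz, and there are $O(m\log m)$ tests. The noisy and noiseless runs can thus be coupled to have the same outcomes, except with probability $CM\epsilon\,m^3\log m$. Finally, $\|A_I^{-1}e\|\le M\epsilon$. ∎

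## V. Several Samples With a Common Support

We now let $m\le rn$ for any fixed $r$, and observe $L+T$ vectors with the same support. The first $L$ are reused in all the tests. Each of the other $T$ is used once, in an update of the large widths.

### A. The algorithm

Fix $\eta\in(0,1)$. A small $\gamma\in(0,1)$ and an integer $L\ge8$ will be chosen below. Put
$$\alpha=\frac\eta{600},\qquad\delta=\frac\eta{8r},\qquad T=\Big\lceil\frac{12r(1+\ln(2/\gamma))}{\alpha\eta^2}\Big\rceil,\qquad\theta^2=\frac{10^4(1+T)}{\eta^3}.$$
Use the barrier with $p=n$ and $q=\eta n/8$. Let $\bar\sigma_i$ be the smallest width that source $i$ has had at the start or after a completed step, and let $\bar D=\mathrm{diag}(\bar\sigma_i)$. Whenever $\bar\sigma_i$ shrinks, row and column $i$ of $N$ are shrunk by the same factor.

Start as in Fig. 1, and call all sources *young*. The candidates are the *old* sources $i\in I\setminus F$ with $H_{ii}\ge\delta$. While $|I|>n$, do one of the following.

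- **Test**, if there are at least $q$ candidates. Take the first for which $v_i=\bar DD^{-1}He_i$ is admissible. Let $u_i\in\mathbb R^L$ collect the values (1) for the first $L$ vectors, and put $z=u_i/(\theta\sqrt L)$. The test passes with probability $\varphi(\|z\|)$. Then lower, delete or freeze as in Fig. 1. Abort if $|F|\ge\eta n/8$.
- **Update**, otherwise. Compute $u$ from an unused vector, aborting if none is left. For every young $i$, set
$$\sigma_i^2\leftarrow\sigma_i^2\big(1+\alpha(u_i^2-H_{ii})\big). \tag{13}$$
If now $\sigma_i^2\le\gamma$, reset it to $\gamma$ and declare $i$ old.

When $|I|=n$, solve for the sources on $I$. The argument of Corollary 1 shows that an admissible candidate exists at each test, and that $\lambda_1(N)\le32/\eta$. Rule (13) is a damped form of the EM update in sparse Bayesian learning [20].

### B. Analysis

**Lemma 5.** *Suppose that $\Omega\subseteq I$ and that the update vector has fresh independent $\mathcal N(0,1)$ amplitudes. Let $j$ be young and active. Let $w$ and $w'$ be the values of $\sigma_j^{-2}$ before and after (13). Then*
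$$\mathbb Ew'\le w-\alpha H_{jj}w+\alpha(1+132\alpha),\qquad\mathbb Ew'^2\le w^2+w.$$

*Proof.* Put $h=H_{jj}$ and $\varrho=hw$. The variable $u_j$ is a centered Gaussian with variance at least $h\varrho$. So $w'$ is stochastically at most $w/(1+\alpha hY)$, where $Y=\varrho g^2-1$ and $g\sim\mathcal N(0,1)$. Consequently,
$$\mathbb Ew'-w+\alpha\varrho\le\alpha\varrho\Big(1-\mathbb E\frac Y{1+\alpha hY}\Big).$$
The fraction is increasing in $Y$ and is at least $Y-2\alpha Y^2$.

If $\varrho\le3$, then $\mathbb EY=\varrho-1$ and $\mathbb EY^2\le22$. The right side is then at most $\alpha\varrho(2-\varrho+44\alpha)\le\alpha(1+132\alpha)$. If $\varrho>3$, comparison with $\varrho=3$ shows that it is negative.

For the second claim, use $(1+X)^{-2}\le1-2X+4X^2$, which holds for $X\ge-\alpha$. If $\varrho\le3$, this gives $\mathbb Ew'^2\le w^2(1+3\alpha h)\le w^2+w$. If $\varrho>3$, comparison with $\varrho=3$ gives $\mathbb Ew'^2\le w^2(1-4\alpha h+88\alpha^2h^2)\le w^2$. ∎

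**Theorem 3.** *For all $r>1$ and $\eta\in(0,1)$, the parameters can be chosen with $L+T\le(2r/\eta)^C$ so that the following holds. Let $A\in\mathbb R^{n\times m}$ have the URP, with $m\le rn$. Let $L+T$ source vectors have independent $\mathcal N(0,1)$ entries on an arbitrary common support of size $k\le(1-\eta)n$. Then the algorithm recovers all of them, in polynomial time, with probability at least $1-\eta$.*

*Proof.* There are at most $T$ updates and $O(m\log m)$ tests. Let $W$ be the sum of $\sigma_j^{-2}$ over the old active sources. For the analysis, stop as soon as $W>\eta n/8$. This happens before any active index can be deleted. It suffices to bound by $\eta/3$ the probability of each of three events in the stopped run: $T$ updates are made, $W>\eta n/8$, and $|F|\ge\eta n/8$.

*Step 1: the number of updates.* Consider
$$\Psi=\sum_{i=1}^m\ln\sigma_i^2+\sum_{j\in\Omega}\sigma_j^{-2},$$
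where an old source keeps the value given by its last update, before the reset. Initially $\Psi=k\le m$, and always $\Psi\ge m\ln(\gamma/2)$.

At an update, the sum of $H_{ii}$ over the old sources is at most $|F|+q+\delta m\le3\eta n/8$. The sum over the young sources is thus at least $n-3\eta n/8$. Also,
$$\mathbb E\|u\|^2\le W+\sum_{j\in\Omega\text{ young}}H_{jj}\sigma_j^{-2}.$$
By Lemma 5 and $\ln(1+t)\le t$, the conditional mean change of $\Psi$ is at most
$$\alpha\big[k(1+132\alpha)+W-n+3\eta n/8\big]\le-\alpha\eta n/4.$$
By optional stopping, the expected number of updates is at most $4r(1+\ln(2/\gamma))/(\alpha\eta)\le\eta T/3$. Markov's inequality handles the first event.

*Step 2: young active sources.* Fix $j\in\Omega$, and condition on the first $L$ vectors and on the coins. Let $w_t$ be the value of $\sigma_j^{-2}$ after $t$ updates, stopped before the reset when $j$ becomes old.

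Lemma 5 gives $\mathbb Ew_t\le1+t$. It then gives $\mathbb Ew_\tau^2\le(1+T)^2$ for every stopping time $\tau\le T$. Hence $w^*=\max_tw_t$ satisfies $\mathbb P(w^*\ge t)\le(1+T)^2/t^2$. Under the same conditioning, it follows that
$$\mathbb P(j\text{ becomes old})\le\gamma^2(1+T)^2,\qquad\mathbb Ew^*\le2(1+T). \tag{14}$$

*Step 3: old active sources.* Now condition on the update vectors instead, so that the tests depend only on the earlier outcomes. Let $s_j\in\mathbb R^L$ be the amplitudes of $j$ in the first $L$ vectors. At level $a$, we have $\bar\sigma_j^{-2}\le K^{2a}/\gamma$. Level 0 includes the young period.

Evaluate the tested quantities $u_i$ on the single source vector $e_j$. The barrier bounds the sum of their squares over the failed tests by $(32/\eta)\bar\sigma_j^{-2}$. Lemma 1, applied between consecutive updates, bounds the sum over the passed tests by $2(T+1)\bar\sigma_j^{-2}$. So Lemma 3 holds with
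$$\Lambda=\frac{\Lambda_0}{\gamma\theta^2L},\qquad\Lambda_0=\frac{32}\eta+2(T+1).$$

We also need Hardy's inequality. For a rapidly decaying $C^1$ function $g\ge0$ on $\mathbb R^L$ and any point $o$,
$$\int\frac{g(t)}{\|t-o\|^4}\,dt\le\frac1{(L-4)^4}\int g\,\|\nabla\ln g\|^4. \tag{15}$$
To prove it, integrate by parts against $(t-o)/\|t-o\|^4$, whose divergence is $(L-4)/\|t-o\|^4$, and apply Hölder's inequality.

Put $\omega=1+\|s_j\|^2/L$ and $h_a=\mathbb E\,\omega1_{G_a}$. Then $h_0=2$ and $\|\nabla\ln\omega\|\le1$. Given the other amplitudes and the earlier outcomes, $G_a$ confines $s_j$ to a ball of radius at most $\theta\sqrt{L\gamma}\,K^{1-a}/\delta$. Apply (15) to $g=\omega\pi$, with $\pi$ as in Lemma 4, and sum over the outcome sequences. Since $K$ is now an absolute constant, this gives
$$h_a\le\frac{C\theta^4\gamma^2}{\delta^4L^2K^{4a}}\,\mathbb E\,\omega(1+\|\Xi_a\|)^4.$$

Insert (7), use $\mathbb E\,\omega\|s_j\|^4\le CL^2$ and $8/K^2\le\frac12$, and sum over $a$. The finite quantity $S=\sum_{a\ge1}K^{2a}h_a$ then satisfies
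$$S\le\frac{C\theta^4\gamma^2}{\delta^4}+\frac{C\Lambda_0^2}{\delta^4L^4}(2+S).$$
The numbers $T$, $\theta^2$ and $\Lambda_0$ grow only logarithmically in $1/\gamma$. Choose first $1/\gamma$, and then $L$, as sufficiently large fixed powers of $2r/\eta$, with $L$ rounded up. This ensures
$$\gamma(1+T)^2\le\eta^2/50,\qquad S/\gamma\le\eta^2/50. \tag{16}$$

*Step 4: conclusion.* By (14) and (16), the final value of $W$ satisfies
$$\mathbb EW\le k\big(\gamma(1+T)^2+S/\gamma\big)\le\eta^2n/25.$$
Thus $\mathbb P(W>\eta n/8)\le\eta/3$.

Every failed test has $\|z\|>\frac12$, so the barrier gives
$$|F|\le\frac{128}{\eta\theta^2}\sum_{j\in\Omega}\frac{\|s_j\|^2}{L\bar\sigma_j^2}.$$
Here $\bar\sigma_j^{-2}\le w^*+\gamma^{-1}\sum_{a\ge1}K^{2a}1_{G_a}$. Since (14) holds conditionally on $s_j$, each term of the sum over $\Omega$ has mean at most $2(1+T)+S/\gamma\le3(1+T)$. Therefore
$$\mathbb P(|F|\ge\eta n/8)\le\frac{3072(1+T)}{\eta^2\theta^2}\le\frac\eta3.$$
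∎

## VI. Conclusions

For Gaussian amplitudes of known variance, the URP alone allows efficient exact recovery well past $n/2$, up to any fixed fraction of the limit $n$. One real vector suffices when $m/n$ is close enough to 1. A number of vectors independent of the dimensions suffices when $m/n$ is bounded. The main step is Lemma 4, which charges accidental passes to near misses and controls the near misses through the order of the tests.

These results have limits. The algorithms are not SL0 itself, their constants are far from practical, and no experiments are reported. With all ratios fixed, our bounds on the failure probability are small constants that do not tend to zero with $n$. The main open question is whether a single real vector suffices, for $k$ proportional to $n$, at every fixed redundancy. This includes the value $m/n=2.5$ used in the experiments of [1], which Theorems 1 and 2 do not cover.
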